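# Back-action cancellation and the readout cost of quantum recurrent maps with fading memory

Claude

*Autonomous unpublished manuscript*

**Abstract**

A quantum recurrent map produces one expectation value per time step, and measuring it disturbs the memory on which later values depend. This paper determines, up to logarithmic factors, the worst-case cost of reading the whole output sequence. The steps are arbitrary black-box channels, fixed in advance, that contract the trace distance within a memory time $\tau$. Each step, or its complex conjugate, may be used $N$ times, and at most $m$ of these uses may be processed jointly. First, an online protocol that never restarts or reverses the dynamics estimates every output $y_t$ with mean squared error at most $N^{-1}\big(1-y_t^2+O(\eta^{1/3}+\eta)\big)$, where $\eta=\tau\log^2(2N)/m$, uniformly in the dimension and the sequence length. For small $\eta$ and a $\pm1$-valued observable, this is the error of $N$ ideal shots with no back-action. Second, every protocol, even an adaptive one with classical communication, has error $\Omega(\min\{1,\tau/(mN)\})$ on some reset-gated map of polynomial dimension. The optimal error is therefore $\min\{1,N^{-1}(1+\tau/m)\}$ up to logarithmic factors. Third, for $\pm1$-valued observables and $N\ge C(\tau\log 2N)^3$, error $O(1/N)$ is attainable online without the conjugate channels, using joint measurements and oscillator ancillas.

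**Keywords:** quantum channel, fading memory, quantum reservoir computing, measurement back-action, collective measurement, Fisher information

## 1 Introduction

Write $\mathcal M_d$ for the complex $d\times d$ matrices and $\mathcal S_d$ for the density matrices among them. A *quantum recurrent map* consists of an initial state $\sigma\in\mathcal S_d$, channels $\Phi_1,\dots,\Phi_T$ selected by an input sequence, and a self-adjoint $O$ with $\|O\|\le1$. Its states and outputs are

$$\rho_0=\sigma,\qquad \rho_t=\Phi_t(\rho_{t-1}),\qquad y_t=\operatorname{Tr}(O\rho_t). \tag{1.1}$$

Quantum reservoirs have this form [3, 7]. So do the *reset-gated* maps of Pawar et al. [22], for which

$$\Phi_t(\rho)=U_t\big(f_t\rho+(1-f_t)\sigma\big)U_t^*,\qquad 0\le f_t\le f_{\max}<1, \tag{1.2}$$

with $U_t$ unitary.

A classical recurrent network can be read at every step without being altered. In the quantum case a measurement of $y_t$ damages the state that carries $y_{t+1},y_{t+2},\dots$. The standard remedy is to replay the recent inputs for every shot of every output, and the resulting overhead is known as the time-complexity problem [5, 21]. For (1.2), the horizon sampling of [22, Theorem 6.1] replays up to $(1-f_{\max})^{-1}$ steps per shot on average. Remark 5.3 of that paper observes that a single quantity governs both the memory of the map and the cost of this estimator.

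The question studied here is whether long memory must make readout expensive. In the worst case it must when copies of the system are handled separately. It need not when enough of them are measured jointly.

### 1.1 The readout problem

**Definition 1.1.** Let $\tau\ge2$ be an integer. The map (1.1) has *memory time* $\tau$ if every composition $\Psi$ of $\tau$ consecutive channels satisfies

$$\|\Psi(\rho)-\Psi(\rho')\|_1\le e^{-1}\|\rho-\rho'\|_1\qquad(\rho,\rho'\in\mathcal S_d). \tag{1.3}$$

The map (1.2) has memory time $\tau$ whenever $\tau\ge(1-f_{\max})^{-1}$.

The *conjugate channel* is $\overline\Phi(X)=\overline{\Phi(\overline X)}$, where the bar denotes entrywise complex conjugation. If $\Phi$ is implemented by a circuit, then $\overline\Phi$ is implemented by the same circuit with each gate and ancilla state conjugated. The gates keep their order, and resets and discards remain in place. For a real channel, $\overline\Phi=\Phi$.

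**Definition 1.2.** Let $m$ divide $N$. An $(N,m)$*-protocol* is run by at most $NT$ *groups*, whose quantum workspaces are initially unentangled. The groups know $\sigma$, $O$ and $\tau$. They apply arbitrary local operations and exchange classical messages, adaptively, for a finite number of rounds. The channels are available only through *calls*: a call to step $t$ applies $\Phi_t$ or $\overline\Phi_t$ to one register of one group. Each step is called at most $m$ times by any one group, and at most $N$ times in all. The protocol announces estimates $\widehat y_1,\dots,\widehat y_T$. It is *online* if the steps are called in order and $\widehat y_t$ is announced before step $t+1$ is called.

No more than $NT$ groups could make a call in any case. Except in Section 6, workspaces and message alphabets are finite but of arbitrary size. Restarting, rewinding and weak measurement of individual copies all have $m=1$.

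Let $\mathcal E(N,m,\tau)$ be the infimum of the numbers $\varepsilon^2$ with the following property. For all $d,T,\sigma,O$, some $(N,m)$-protocol achieves $\mathbb E(\widehat y_t-y_t)^2\le\varepsilon^2$ for every $t$ and every map of memory time $\tau$.

### 1.2 Results

Throughout, $c$ and $C$ denote positive absolute constants. The main result is

$$c\,\min\Big\{1,\ \frac1N\Big(1+\frac\tau m\Big)\Big\}\ \le\ \mathcal E(N,m,\tau)\ \le\ \frac CN\Big(1+\frac{\tau\log^2(2N)}m\Big). \tag{1.4}$$

The upper bound is Theorem 4.2. Its protocol is online and makes one weak measurement per group and step. Conjugate copies cancel the odd orders of the back-action, and random coupling strengths with prescribed moments cancel the even orders up to a negligible remainder. The lower bound rests on Theorem 5.1, which concerns reset-gated maps and applies also to protocols that are not online.

Corollary 5.4 identifies the leading constant. As $N\to\infty$,

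$$N\mathcal E\to1\ \text{ if }\ m\gg\tau\log^2N,\qquad\qquad N\mathcal E\to\infty\ \text{ if }\ m\ll\tau. \tag{1.5}$$

Above this threshold the same $N$ copies can be read at every step of an arbitrarily long sequence, asymptotically as accurately as if each output had been given $N$ fresh copies.

For root mean square error $\varepsilon\le1/20$, unentangled protocols need $\Omega(\tau/\varepsilon^2)$ calls per step, so horizon sampling is optimal among them. Without a restriction on $m$, the optimal number of calls per step is

$$\varepsilon^{-2}+\sqrt\tau\,\varepsilon^{-1} \tag{1.6}$$

up to logarithmic factors. Finally, Theorem 6.1 shows that when $O^2=I$ and $N\ge C(\tau\log2N)^3$, error $C/N$ can be reached without conjugate channels.

### 1.3 Relation to earlier work

*Readout of reservoirs.* Mujal et al. [21] compare restarting, rewinding and online weak measurement of individual copies. Morguí-Sancho et al. [20] develop a general theory in which the back-action is accepted as part of the reservoir. Here the target is the undisturbed map, as in [3, 22].

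*Collective measurements.* Wu et al. [28] reduce back-action in two-time experiments by measuring copies jointly. The closest methods to the present one are those of Sinha [24] and of Chen, O'Donnell, Pelecanos and Wright [4]. They estimate $k$ observables by noisy measurements of sample means, using $O(\sqrt k\log k/\varepsilon^2)$ and $O(\sqrt k/\varepsilon^2)$ copies respectively. Applied to $\tau$ unitary steps, this gives squared error of order $\sqrt\tau/N$, so the memory time still multiplies the shot noise. The description of such a measurement by random kicks (Lemma 2.1) is standard and is central to [24].

Polylogarithmic shadow tomography [10, 14] counts copies of one fixed state, with all observables known and available together. It does not bound the number of uses of an unknown evolution. Huggins et al. [13] estimate $k$ expectation values with $\widetilde O(\sqrt k/\varepsilon)$ uses of a state preparation unitary and its inverse. No inverse is available in Definition 1.2.

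*Conjugation and extrapolation.* Cancelling the back-action on an oscillator by means of a partner of negative mass is a known principle [23, 26]. Conjugate copies are also known to help in multiparameter estimation [19] and in learning [16]. The weights of Lemma 4.1 are related to zero-noise extrapolation [25] and to the difference formulas of [9]. What is added here is a cancellation to high order, within a single measurement, for arbitrary dissipative dynamics and with an error uniform in time.

*Lower bounds.* The hard family is in the spirit of the bomb query model [17]. Its analysis uses the purified oracles of Zhandry [29] and the freedom to choose a purification when bounding Fisher information [6]. Lemma 5.2 adapts known arguments on binary phase states [2] and on the local indistinguishability of shared and independent random states [1, 11].

**Remark 1.3 (Scope).** The inputs may be revealed one at a time, but they must not depend on the measurement outcomes, so closed-loop forecasting is not covered. Operations other than the $\Phi_t$ are assumed exact. The lower bound is a worst-case black-box statement with unrestricted step unitaries. Constants have not been optimised, and no numerical or hardware results are reported.

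## 2 Preliminaries

Let $S$ be self-adjoint and $\theta>0$. The *Gaussian measurement* of $S$ with strength $\theta$ has outcomes $q\in\mathbb R$ and Kraus operators

$$K_q=(2\theta^2/\pi)^{1/4}\exp\big(-\theta^2(q-S)^2\big).$$

**Lemma 2.1.** *The outcome is distributed as the result of a projective measurement of $S$ plus independent centred Gaussian noise of variance $1/(4\theta^2)$. Averaged over the outcome, the measurement acts as $X\mapsto\mathbb E\,e^{-i\theta gS}Xe^{i\theta gS}$, where $g$ is a standard Gaussian.*

*Proof.* The first claim is read off from $K_q^2$. For spectral values $a,b$ of $S$, both maps in the second claim multiply the $(a,b)$ block of $X$ by $e^{-\theta^2(a-b)^2/2}$. □

The following standard results are used.

*Riesz's interpolation formula* [30, Chapter X]. If $h$ is a trigonometric polynomial of degree at most $n$ and $\varphi_k=(2k-1)\pi/(2n)$, then

$$h'(0)=\sum_{k=1}^{2n}\frac{(-1)^{k+1}h(\varphi_k)}{4n\sin^2(\varphi_k/2)},\qquad \sum_{k=1}^{2n}\frac1{4n\sin^2(\varphi_k/2)}=n. \tag{2.1}$$

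*Density matrix exponentiation* [15, 18]. For a state $\omega$ and $\lambda\ge1$, the unitary $e^{i\lambda\omega}$ can be implemented to diamond distance $\delta$ from $O(\lambda^2/\delta)$ copies of $\omega$, by a circuit that does not depend on $\omega$.

*Fisher information.* A fixed measurement on a smooth family of unit vectors $\Psi(\alpha)$ has Fisher information $I(\alpha)\le4\|\Psi'(\alpha)\|^2$. Suppose $\alpha$ has a smooth prior density on an interval, vanishing at the endpoints, with Fisher information $I_0$. Then every estimator satisfies the van Trees inequality [8]

$$\mathbb E(\widehat\alpha-\alpha)^2\ge\big(I_0+\mathbb EI(\alpha)\big)^{-1}. \tag{2.2}$$

## 3 Response to random kicks

Let $g_1,g_2,\dots$ be independent standard Gaussians and put $\mathcal DX=-i[O,X]$. For $z\in\mathbb C$ define

$$\rho_1(z)=\Phi_1(\sigma),\qquad \rho_t(z)=\Phi_t\big(e^{zg_{t-1}\mathcal D}\rho_{t-1}(z)\big),$$

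$$F_t(z)=\operatorname{Tr}\big(O\rho_t(z)\big)=\sum_{j\ge0}F_{t,j}\,z^j. \tag{3.1}$$

For real $z$ this is the output of a copy that receives the kick $e^{-izg_sO}$ after each step $s<t$. The function $F_t$ is entire, its coefficients are random, and $F_{t,0}=y_t$.

A worst-case estimate would charge a factor of order $\tau$ for each power of $z$. In mean square, $\sqrt\tau$ suffices.

**Lemma 3.1.** *If the map has memory time $\tau$, then for all $t$ and $j$,*

$$\|F_{t,j}\|_{L^2}\le2\,(12\sqrt\tau)^j. \tag{3.2}$$

*Proof.* Equip $\mathcal M_d\otimes\mathcal M_d$ with the projective norm

$$\|X\|_\pi=\inf\Big\{\sum_i\|Y_i\|_1\|Z_i\|_1:\ X=\sum_iY_i\otimes Z_i\Big\}.$$

In this norm a tensor product of two maps has norm at most the product of their norms on $(\mathcal M_d,\|\cdot\|_1)$. Channels have norm $1$ there, and $\|\mathcal D\|\le2$.

Fix $z$ with $|z|=1/(12\sqrt\tau)$ and put $X_t=\mathbb E\,\rho_t(z)\otimes\rho_t(\bar z)$. Since $\rho_t(z)^*=\rho_t(\bar z)$,

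$$\mathbb E|F_t(z)|^2=\operatorname{Tr}\big((O\otimes O)X_t\big)\le\|X_t\|_\pi.$$

Also $\operatorname{Tr}X_t=1$. Averaging over $g_{t-1}$ gives

$$X_t=(\Phi_t\otimes\Phi_t)\,\mathcal NX_{t-1},\qquad \mathcal N=\exp\big(\tfrac12(z\,\mathcal D\otimes1+\bar z\,1\otimes\mathcal D)^2\big),$$

and $\|\mathcal N-1\|\le e^{8|z|^2}-1$. Deleting every $\mathcal N$ from a product of at most $4\tau$ such steps therefore changes the product in norm by at most $e^{32\tau|z|^2}-1=e^{2/9}-1<1/4$.

Let $\Psi$ be a composition of $4\tau$ consecutive channels, and let $\Pi(X)=\operatorname{Tr}(X)\Psi(\sigma)$. By (1.3), $\|(\Psi-\Pi)\rho\|_1\le2e^{-4}$ for every state $\rho$. Every matrix $X$ is a linear combination of four states whose coefficients have total modulus at most $2\|X\|_1$. Hence $\|\Psi-\Pi\|\le4e^{-4}$, and

$$\|\Psi\otimes\Psi-\Pi\otimes\Pi\|\le8e^{-4}<1/4.$$

Since $(\Pi\otimes\Pi)X_t=\Psi(\sigma)\otimes\Psi(\sigma)$, it follows that

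$$\|X_{t+4\tau}\|_\pi\le1+\tfrac12\|X_t\|_\pi .$$

Starting from $\|X_1\|_\pi=1$, this gives $\|X_t\|_\pi\le2$ for $t\equiv1\pmod{4\tau}$, and hence $\|X_t\|_\pi\le5/2$ for all $t$. Averaging over the circle $|z|=1/(12\sqrt\tau)$ and applying Parseval's identity yields

$$\sum_j\mathbb E|F_{t,j}|^2\,(12\sqrt\tau)^{-2j}\le5/2,$$

which implies (3.2). □

## 4 Readout at the shot-noise limit

A copy coupled to the meter with weight $A$ contributes $A$ times its output to the reading and receives $A$ times the kick. Its contribution at order $j$ is thus proportional to $A^{j+1}$. For even $j$, these terms can be made to average to zero at almost no cost in variance.

**Lemma 4.1.** *For every integer $J\ge2$ and real $M\ge1$ there is a finitely supported real random variable $A$ with*

$$\mathbb EA=1,\qquad \mathbb EA^j=0\ \ (j\text{ odd},\ 3\le j\le J),\qquad \mathbb EA^2\le1+\frac{10}M,\qquad |A|\le9JM.$$

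*Proof.* Let $n=2J$ and let

$$\kappa(\varphi)=\Big(\frac{\sin(J\varphi/2)}{J\sin(\varphi/2)}\Big)^2 .$$

This is an even trigonometric polynomial of degree $J-1$ and mean $1/J$, with $0\le\kappa\le\kappa(0)=1$. For a polynomial $p$ of degree at most $J$, apply (2.1) to $\kappa(\varphi)\,p(u+Mn\sin\varphi)$. The result is

$$p'(u)=\frac1M\sum_kc_k\,p(u+Mx_k),\qquad x_k=n\sin\varphi_k,\qquad c_k=\frac{(-1)^{k+1}\kappa(\varphi_k)}{4n^2\sin^2(\varphi_k/2)}. \tag{4.1}$$

Here $|x_k|\le2J$ and $\sum_k|c_k|\le1$, while

$$\sum_k|c_k|x_k^2=\sum_k\kappa(\varphi_k)\cos^2(\varphi_k/2)\le2n/J=4.$$

Now let $p$ be odd. Taylor's formula gives

$$p'(0)=p(1)-\frac12\int_0^1(1-u)^2p'''(u)\,du.$$

Apply (4.1) three times to $p'''$, and use $-p(a)=p(-a)$ to make all coefficients non-negative. This produces a positive measure $\nu$, independent of $p$, with $p'(0)=p(1)+\int p\,d\nu$. It is supported in $|a|\le1+6JM\le7JM$. Its mass is at most $1/(6M^3)$, and Minkowski's inequality gives

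$$\int a^2\,d\nu\le\frac{(1+6M)^2}{6M^3}\le\frac{49}{6M}.$$

Put $Z=1+\nu(\mathbb R)$, draw $a$ from $(\delta_1+\nu)/Z$, and set $A=Za$. Taking $p(a)=a^j$ gives the stated odd moments. Moreover $|A|\le\frac76\cdot7JM\le9JM$, and

$$\mathbb EA^2\le\Big(1+\frac1{6M}\Big)\Big(1+\frac{49}{6M}\Big)\le1+\frac{10}M.$$

By Carathéodory's theorem, a finitely supported law on the same interval has the same first $J$ moments. □

Given $M\ge1$, set

$$J=4+\lceil\log_2(NM)\rceil,\qquad \theta=\frac1{216\,JM\sqrt\tau}. \tag{4.2}$$

The protocol uses $N/m$ independent groups of $m$ registers.

1. At the start, each register $i$ draws an independent weight $A_i$ from Lemma 4.1 and an independent fair coin. On heads it is assigned the data $(\sigma,\Phi_t,O)$, and on tails $(\overline\sigma,\overline\Phi_t,\overline O)$. Write $O_i$ for its observable. These choices are kept for the whole run.
2. At time $t$, every register applies its channel once. Each group then makes a Gaussian measurement of $\sum_iA_iO_i$ with strength $\theta$, the sum running over its registers.
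3. The estimate $\widehat y_t$ is the sum of the outcomes at time $t$, divided by $N$.

The outcomes are only added, so they can be rounded to a finite alphabet at arbitrarily small cost.

**Theorem 4.2 (Back-action cancellation).** *Let $\eta=\tau\log^2(2N)/m$ and $M=\max\{1,\eta^{-1/3}\}$. The protocol above is an online $(N,m)$-protocol. For every map of memory time $\tau$ and every $t$,*

$$\mathbb E(\widehat y_t-y_t)^2\le\frac{1-y_t^2+C(\eta^{1/3}+\eta)}N. \tag{4.3}$$

*Proof.* Consider one group. The estimate $\widehat y_t$ does not use earlier outcomes. By Lemma 2.1, the measurement at each time $s<t$ may therefore be replaced by the kick

$$\exp\Big(-i\theta g_s\sum_iA_iO_i\Big)=\bigotimes_ie^{-i\theta g_sA_iO_i},$$

where the $g_s$ are independent of the weights and coins.

Given the kicks, weights and coins, the registers are in a product state. A register showing heads is in the state $\rho_t(\theta A_i)$. Since $e^{-ix\overline O}=\overline{e^{ixO}}$ for real $x$, a register showing tails is in the state $\overline{\rho_t(-\theta A_i)}$.

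Now condition on the kicks alone. The outcome at time $t$ is the sum of $m$ independent, identically distributed variables and the Gaussian noise. Each of these variables has second moment at most $\mathbb EA^2$ and mean

$$\mu=\mathbb E_A\Big[A\,\frac{F_t(\theta A)+F_t(-\theta A)}2\Big]=\sum_{j\text{ even}}\theta^j\,\mathbb E[A^{j+1}]\,F_{t,j}. \tag{4.4}$$

The term $j=0$ is $y_t$, and the terms with $0<j<J$ vanish by Lemma 4.1. By (4.2), $12\sqrt\tau\,\theta|A|\le1/2$. Since $\mathbb E|A|\le\sqrt{11}$, Lemma 3.1 gives

$$\beta:=\|\mu-y_t\|_{L^2}\le2\sqrt{11}\sum_{j\ge J}2^{-j}\le2^{4-J}\le\frac1{NM}.$$

In particular $\mathbb E\mu^2\ge y_t^2-2\beta$.

Given the kicks of all groups, the mean of $\widehat y_t$ is the average of their values of $\mu$. This average is within $\beta$ of $y_t$ in $L^2$. Adding the expected conditional variance gives

$$\begin{aligned}\mathbb E(\widehat y_t-y_t)^2&\le\beta^2+\frac1N\Big(\mathbb EA^2-\mathbb E\mu^2+\frac1{4\theta^2m}\Big)\\&\le\frac1N\Big(1-y_t^2+\frac{13}M+108^2\,\frac{J^2M^2\tau}m\Big).\end{aligned}$$

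The chosen $M$ is at most $2N$, so $J=O(\log2N)$, and (4.3) follows. □

If $O^2=I$, then $(1-y_t^2)/N$ is exactly the variance of the mean of $N$ projective measurements on undisturbed copies of $\rho_t$.

**Remark 4.3.** The proofs are unchanged if $O$ depends on $t$. To read $k$ observables at each step, commuting or not, insert $k-1$ identity channels after each step. Then (4.3) holds for each observable with $k\tau$ in place of $\tau$. Taking the median of $O(\log(T/\delta))$ parallel runs makes all $T$ estimates accurate simultaneously with probability $1-\delta$.

## 5 The lower bound

**Theorem 5.1.** *Let $T\ge\tau\ge2$ and let $m$ divide $N$. There are a dimension $d=\operatorname{poly}(N,T)$, a pure state $\sigma$ and an observable with $O^2=I$ such that the following holds. For every $(N,m)$-protocol there is a reset-gated map (1.2), with real step unitaries and constant gate $f=1-1/\tau$, on which*

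$$\max_t\,\mathbb E(\widehat y_t-y_t)^2\ge\frac{\tau}{200\,(\tau+mN)}. \tag{5.1}$$

*This remains true if a call applies controlled-$U_t$ with no reset, and if the total of $N$ calls per step is respected only in expectation.*

Since $\sigma$ and $f$ are known and everything is real, a call to controlled-$U_t$ can simulate a call to $\Phi_t=\overline\Phi_t$. Only such calls are considered below.

In the hard family, each step checks that the preceding state is intact and sends the damaged part down a long chain. Random signs prevent the protocol from replacing a lost copy. Information about an output must then be paid for in lost copies.

*The hard family.* Let $L=\lfloor\tau/2\rfloor$. Let $\Gamma$ be the set of labels

$$o,\ o',\qquad a_t,\ b_t,\qquad c_{t,k,j}\qquad(1\le t\le L,\ \ 1\le k\le3,\ \ 1\le j\le m),$$

identified with an orthonormal basis of $\mathbb C^\Gamma$. Write $r=|\Gamma|$. For $\alpha\in[\pi/6,\pi/3]^L$ put $\phi_0=o$, $\phi_0^\perp=o'$ and

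$$\phi_t=\cos\alpha_t\,a_t+\sin\alpha_t\,b_t,\qquad \phi_t^\perp=-\sin\alpha_t\,a_t+\cos\alpha_t\,b_t.$$

Let $V_t$ be the real orthogonal matrix that acts by

$$\begin{gathered}\phi_{t-1}\mapsto\phi_t,\qquad a_t\mapsto c_{t,1,1},\qquad b_t\mapsto c_{t,2,1},\qquad \phi_{t-1}^\perp\mapsto c_{t,3,1},\\ c_{t,k,j}\mapsto c_{t,k,j+1}\quad(j<m),\\ c_{t,1,m}\mapsto\phi_{t-1},\qquad c_{t,2,m}\mapsto\phi_{t-1}^\perp,\qquad c_{t,3,m}\mapsto\phi_t^\perp,\end{gathered} \tag{5.2}$$

and fixes all other labels. The three labels $c_{t,k,m}$ are the *ends* of step $t$. The last line of (5.2) serves only to make $V_t$ orthogonal.

Let $D$ be large. The memory space has orthonormal basis $|0\rangle$ and $|\gamma,i\rangle$, where $\gamma\ne o$ and $1\le i\le D$. For a *table* $z=(z_{\gamma i})$ of complex numbers of modulus one, define an isometry by

$$E_zo=|0\rangle,\qquad E_z\gamma=D^{-1/2}\sum_iz_{\gamma i}|\gamma,i\rangle\quad(\gamma\ne o).$$

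The hard family takes $z$ to be a table of signs, and

$$U_t=I+E_z(V_t-I)E_z^*\quad(t\le L),\qquad U_t=I\quad(t>L).$$

Let $\sigma=|0\rangle\langle0|$. Let $O$ equal $-1$ on all vectors $|b_t,i\rangle$ and $+1$ on the other basis vectors. For $t\ge2$ the unitary $U_t$ fixes $|0\rangle$. Hence, for $t\le L$, the state $\rho_t$ is a mixture of $E_z\phi_t$, with weight $f^{t-1}\ge1/2$, and $|0\rangle$. Therefore

$$y_t=1-2f^{t-1}\sin^2\alpha_t,\qquad \Big|\frac{dy_t}{d\alpha_t}\Big|\ge\frac{\sqrt3}2. \tag{5.3}$$

The *transcript* of a protocol lists its messages, the steps called by each group, and the estimates. The first lemma decouples the groups.

**Lemma 5.2.** *Fix $\alpha$ and a protocol. Compare the experiment in which all groups use one uniformly random sign table with the experiment in which each group uses its own independent sign table. If $D$ exceeds a fixed polynomial in $N$, $T$ and $1/\delta$, the two laws of the transcript differ by at most $\delta$ in total variation.*

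*Proof.* Let $P_z=r^{-1/2}\sum_\gamma\gamma\otimes E_z\gamma$, and write $V_t=e^{2\pi iH_t}$ with $0\le H_t\le I$. Measure the first factor of $P_z$ with effects $H_t^{\mathsf T}$ and $I-H_t^{\mathsf T}$, record the result in a qutrit, and discard that factor. This prepares

$$\omega=\frac1r\Big(|1\rangle\langle1|\otimes E_zH_tE_z^*+|2\rangle\langle2|\otimes E_z(I-H_t)E_z^*\Big).$$

On the qutrit values $0$ and $1$, the unitary $e^{2\pi ir\omega}$ is controlled-$U_t$. By density matrix exponentiation, each group can thus simulate its calls from copies of its own $P_z$. Up to total variation $\delta/4$, whatever the tables, the transcript is then the outcome of one fixed measurement on $K=\operatorname{poly}(N,T,1/\delta)$ such copies. Each effect of this measurement is a tensor product over the groups.

Call a basis vector of these $K$ registers *collision-free* if no pair $(\gamma,i)$ occurs twice in it. For any tables, the remaining basis vectors have total weight at most $K^2/D$. So two averaged states are within $O(K/\sqrt D)$ in trace norm if their entries between collision-free vectors agree. This is used twice.

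First, uniform signs may be replaced by uniform phases, and conversely. Indeed, in such an entry each table variable occurs at most once in the ket and at most once in the bra. For signs and phases alike, the average of their product is $1$ if the two sets of variables agree and $0$ otherwise.

Second, suppose that group $h$ shares a phase table $z$ with some other groups. Transposing the factor of group $h$ in every effect gives another measurement. If the table of group $h$ is conjugated as well, the law of the outcome is unchanged. Now group $h$ contributes factors $\bar z_{\gamma i}$ to the ket, and the others contribute factors $z_{\gamma i}$, on disjoint sets of pairs. An entry survives averaging exactly when ket and bra contain the same pairs for group $h$ and, separately, the same pairs for the others. The same entries result if group $h$ has an independent table.

Group $h$ can therefore be given an independent table at a cost of $O(K/\sqrt D)$. Doing so for each group in turn, and returning to signs, costs $O(NTK/\sqrt D)$, which is at most $\delta/2$ for large $D$. □

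In the rest of this section, $o(1)$ denotes a quantity bounded by $\operatorname{poly}(N,T)D^{-1/2}$, uniformly in $\alpha$ and in the protocol.

**Lemma 5.3 (Information gained by one group).** *Let the groups have independent tables, and fix a group $h$. Let $I_{t,h}$ be the Fisher information of the transcript when $\alpha_t$ is varied only in the calls of group $h$. Let $\nu_h$ be the expected number of its calls to step $1$. Then*

$$\sum_{t=1}^LI_{t,h}\le44\,m\,\nu_h+o(1). \tag{5.4}$$

*Proof.* *Step 1: purification.* The other groups depend neither on the table of group $h$ nor on the parameter being varied. Absorb them into the workspace, and purify all operations. After adding idle calls, with step index $0$, there are exactly $Q=mL$ calls. Before each call its step index is written in a fresh register that is never altered. The procedure can count earlier calls, so it may be assumed never to write a nonzero index more than $m$ times, on any input.

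Purify the table in the space $\mathcal K$ of square-integrable functions of the signs, starting from the constant function. The products $\chi_Y=\prod_{(\gamma,i)\in Y}z_{\gamma i}$ form an orthonormal basis of $\mathcal K$. Let $E$ be the isometry that acts as $E_z$ for each $z$. For $\gamma\neq o$,

$$E(\gamma\otimes\chi_Y)=D^{-1/2}\sum_i|\gamma,i\rangle\otimes\chi_{Y\triangle\{(\gamma,i)\}}. \tag{5.5}$$

The $q$-th call is

$$I+\sum_uC_{q,u}\otimes E(V_u-I)E^*,$$

where $C_{q,u}$ is the workspace projection on which the $q$-th index equals $u$ and the control is on. The isometries between calls do not act on $\mathcal K$.

Let $E_+$ be obtained by keeping only the terms of (5.5) with $(\gamma,i)\notin Y$, the action on $o$ being unchanged. Let $n_\gamma$ multiply $\chi_Y$ by the number of pairs in $Y$ with label $\gamma$. On $\gamma\otimes\mathcal K$,

$$E_+^*E_+=I-n_\gamma/D,\qquad (E-E_+)^*(E-E_+)=n_\gamma/D.$$

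Replace $E$ by $E_+$ in every call, and write $W_q$ for the result. Each $W_q$ is a contraction, because $(I-E_+E_+^*)+E_+V_uE_+^*$ is a compression of the unitary $I\oplus V_u$. Only sets with $|Y|\le2Q$ occur. By telescoping, the replacement changes every intermediate vector, and its derivatives in $\alpha$, by $o(1)$.

From now on $\Psi_q$ denotes the modified vector just before call $q$, and $\Psi$ the modified final vector. With $\partial_t=\partial/\partial\alpha_t$,

$$I_{t,h}\le4\|\partial_t\Psi\|^2+o(1). \tag{5.6}$$

*Step 2: conservation laws.* The operator $E_+\gamma'\gamma^{\mathsf T}E_+^*$ lowers $n_\gamma$ by one and then raises $n_{\gamma'}$ by one, where no count is kept for $o$. For a real diagonal matrix $G$ with $G_{oo}=0$, put $n(G)=\sum_{\gamma\ne o}G_{\gamma\gamma}n_\gamma$. Then, for every matrix $X$ on $\mathbb C^\Gamma$,

$$[\,n(G),\,E_+XE_+^*\,]=E_+[G,X]E_+^*. \tag{5.7}$$

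Induction over the calls shows that the following hold on the support of every modified vector.

(a) The total count $\sum_\gamma n_\gamma$ is at most the number of calls made to step $1$, and hence at most $m$. This is because only $V_1$ moves $o$.

(b) After $l$ calls to step $u$, the labels $c_{u,k,j}$ with $j>l$ have count zero.

Put $x_{q,u}=(C_{q,u}\otimes E_+^*)\Psi_q$. At most $m-1$ calls to step $u$ precede any call to it. By (b), $x_{q,u}$ therefore has no component on the ends of step $u$.

*Step 3: the derivative.* Let $G_t$ be diagonal, equal to $-\tan\alpha_t$ on $a_t$ and on the labels $c_{t,1,j}$, equal to $\cot\alpha_t$ on $b_t$ and on the labels $c_{t,2,j}$, and zero elsewhere. Then

$$G_t\phi_t=\phi_t^\perp=\partial_t\phi_t,\qquad G_t\phi_t^\perp=\phi_t+2\cot(2\alpha_t)\,\phi_t^\perp .$$

Consider $\partial_tV_u-[G_t,V_u]$ away from the ends of step $u$. For $u=t$ it vanishes, by the first identity and because $G_t$ is constant along the chains. For $u\notin\{t,t+1\}$ both terms vanish. For $u=t+1$ it is supported on the span of $a_t$ and $b_t$. There

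$$V_{t+1}=\phi_{t+1}\phi_t^{\mathsf T}+c_{t+1,3,1}(\phi_t^\perp)^{\mathsf T},$$

and substitution gives

$$\partial_tV_{t+1}-[G_t,V_{t+1}]=v_t(\phi_t^\perp)^{\mathsf T},\qquad v_t=2\phi_{t+1}+2\cot(2\alpha_t)\,c_{t+1,3,1}.$$

Note that $\|v_t\|^2=4/\sin^2(2\alpha_t)\le16/3$. By (5.7),

$$\big(\partial_t-n(G_t)\big)W_q\Psi_q=W_q\big(\partial_t-n(G_t)\big)\Psi_q+E_+v_t(\phi_t^\perp)^{\mathsf T}x_{q,t+1}.$$

For $t=L$ the last term is absent. The initial vector is annihilated by $\partial_t-n(G_t)$, so iteration yields

$$\partial_t\Psi=n(G_t)\Psi+\sum_q\Theta_q,\qquad \|\Theta_q\|^2\le\tfrac{16}3\lambda_q,\qquad \lambda_q=\|(\phi_t^\perp)^{\mathsf T}x_{q,t+1}\|^2 .$$

The vector $\Theta_q$ is supported on index records whose $q$-th entry is $t+1$. Distinct records are orthogonal, and each has at most $m$ such entries. The Cauchy–Schwarz inequality within each record gives

$$\|\partial_t\Psi\|^2\le2\|n(G_t)\Psi\|^2+\tfrac{32}3\,m\sum_q\lambda_q. \tag{5.8}$$

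*Step 4: counting lost copies.* Let $\Pi_t$ be the projection onto the support of $G_t$. Since $|G_t|\le\sqrt3\,\Pi_t$, property (a) gives

$$\|n(G_t)\Psi\|^2\le3m\,\langle\Psi,n(\Pi_t)\Psi\rangle. \tag{5.9}$$

Let $R_t$ be the projection onto the labels $c_{t+1,3,j}$, with $R_L=0$. It commutes with $V_u$ for $u\ne t+1$. Away from the ends of step $t+1$,

$$[R_t,V_{t+1}]=c_{t+1,3,1}(\phi_t^\perp)^{\mathsf T}.$$

By (5.7),

$$n(R_t)W_q\Psi_q=W_q\,n(R_t)\Psi_q+E_+c_{t+1,3,1}(\phi_t^\perp)^{\mathsf T}x_{q,t+1}.$$

Take the inner product with $W_q\Psi_q$. On the vectors concerned, $W_q^*W_q=I+o(1)$ and

$$(C_{q,t+1}\otimes E_+^*)W_q\Psi_q=V_{t+1}x_{q,t+1}+o(1).$$

Since $V_{t+1}^{\mathsf T}c_{t+1,3,1}=\phi_t^\perp$, call $q$ increases the expectation of $n(R_t)$ by $\lambda_q+o(1)$. Thus

$$\sum_q\lambda_q=\langle\Psi,n(R_t)\Psi\rangle+o(1). \tag{5.10}$$

The projections $\Pi_1,\dots,\Pi_L,R_1,\dots,R_L$ are mutually orthogonal. Summing (5.8) over $t$ and using (5.9), (5.10) and (a),

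$$\sum_t\|\partial_t\Psi\|^2\le11m\sum_\gamma\langle\Psi,n_\gamma\Psi\rangle+o(1)\le11m\,\nu_h+o(1).$$

With (5.6), this proves (5.4). □

*Proof of Theorem 5.1.* Clip each estimate $\widehat y_t$, $t\le L$, to the range of (5.3), which does not increase its error. Suppose first that the tables are independent.

Give each group $h$ its own parameter vector $\alpha^{(h)}$. The probability of a transcript $w$ then factors as $\prod_hp_h(w,\alpha^{(h)})$, with smooth non-negative factors. These probabilities sum to one for all parameter values. Differentiating that identity in $\alpha_t^{(h)}$ and $\alpha_t^{(h')}$ shows that the scores of two different groups are uncorrelated. Transcripts of probability zero contribute nothing, because a non-negative smooth function has zero derivative wherever it vanishes.

The Fisher information for the common parameter $\alpha_t$ is therefore $I_t=\sum_hI_{t,h}$. By Lemma 5.2, $\sum_h\nu_h\le N+mNT\delta$, even when the limit $N$ holds only in expectation. For $\delta$ inverse polynomial in $N,T$ and $D$ a sufficiently large polynomial, Lemma 5.3 gives

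$$\sum_{t=1}^LI_t\le45\,mN. \tag{5.11}$$

Give the $\alpha_t$ independent priors with density $(12/\pi)\cos^2\big(6(\alpha-\pi/4)\big)$ on $[\pi/6,\pi/3]$, for which $I_0=144$. By (2.2), (5.3), Jensen's inequality and $L\ge\tau/3$,

$$\frac1L\sum_{t=1}^L\mathbb E(\widehat y_t-y_t)^2\ge\frac{3/4}{144+45mN/L}\ge\frac\tau{192\,(\tau+mN)}.$$

By Lemma 5.2, passing to a shared table changes the left side by at most $4\delta$. For $\delta$ small enough, still inverse polynomial, it remains at least the right side of (5.1). Some choice of $\alpha$, of the sign table and of $t$ attains this average. □

**Corollary 5.4.** *With $\eta=\tau\log^2(2N)/m$,*

$$\max\Big\{\frac1{(1+\sqrt N)^2},\ \frac\tau{200(\tau+mN)}\Big\}\le\mathcal E(N,m,\tau)\le\frac{1+C(\eta^{1/3}+\eta)}N.$$

*In particular (1.4) and (1.5) hold.*

*Proof.* Only the first lower bound remains. Let $T=1$, let $O=\operatorname{diag}(1,-1)$, and let $\Phi_1$ replace its input by $\operatorname{diag}(p,1-p)$. Any protocol can then be simulated from $N$ tosses of a coin of bias $p$. The minimax squared error for $2p-1$ from $N$ tosses is $(1+\sqrt N)^{-2}$ [12]. □

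**Remark 5.5.** Horizon sampling [22] reaches mean squared error $\varepsilon^2$ at every step with $m=1$ and $O(\tau/\varepsilon^2)$ expected calls to each $U_t$. For $\varepsilon\le1/20$, Theorem 5.1 requires $N\ge\tau/(400\varepsilon^2)$ when $m=1$. Thus weak measurements, ancillas and classical feedback cannot improve on it by more than a constant factor in the worst case.

## 6 Readout without the conjugate map

An analogue reservoir need not come with its conjugate. When $N$ is large enough, a partner that cancels the first-order back-action can instead be learned during the run.

**Theorem 6.1.** *Let $O^2=I$ and $N\ge C(\tau\log2N)^3$. There is an online protocol, with a single group and with harmonic oscillators as ancillas, that calls each $\Phi_t$ at most $N$ times and never calls $\overline\Phi_t$. For every map of memory time $\tau$ and every $t$, it satisfies $\mathbb E(\widehat y_t-y_t)^2\le C/N$.*

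*Proof.* Divide time into blocks of length $\ell=\tau\lceil\log N\rceil$ and put $n=\lfloor N/4\rfloor$. Each block has its own $2n$ registers. They are prepared in $\sigma$ at the start of the preceding block, or at time $0$ for the first block, and evolve unobserved until their block begins. At most $4n\le N$ registers are active at once. Within the block, their undisturbed states $\rho_t'$ satisfy $\|\rho_t'-\rho_t\|_1\le2/N$ by (1.3). It therefore suffices to estimate $y_t'=\operatorname{Tr}(O\rho_t')$.

For $s\le t$ in the block, put

$$G_{ts}=\operatorname{Tr}\big(O\,\Phi_t\circ\dots\circ\Phi_{s+1}(O\rho_s')\big),\qquad G_{st}=\overline{G_{ts}}.$$

In a unitary dilation with initial vector $\psi$ and Heisenberg observables $O(t)$, one has $G_{ts}=\langle O(t)\psi,O(s)\psi\rangle$. Hence $G\ge0$ and $G_{tt}=1$.

A Hadamard test on one register, with controlled-$O$ applied at times $s$ and $t$, returns at time $t$ a sign with mean $\operatorname{Re}G_{ts}$ or $\operatorname{Im}G_{ts}$. Devote $k=\lfloor n/\ell^2\rfloor$ registers to each of these quantities with $s<t$, using at most $n$ registers in all. Let $\widehat G$ be the Hermitian matrix with the sample means off the diagonal and $2$ on the diagonal.

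The errors of the sample means are independent and centred, with subgaussian norm $O(k^{-1/2})$. An $\ell\times\ell$ matrix with such entries has norm $O(\sqrt{\ell/k})$ with probability at least $1-2e^{-\ell}$ [27, Theorem 4.4.5]. Apply this to the real and imaginary parts of the lower triangle. By the hypothesis on $N$,

$$\|\widehat G-G-I\|\le1/2 \tag{6.1}$$

except with probability $4/N$.

Compute the Cholesky factorisation $\widehat G=ZZ^*$ row by row. Row $t$ is available at time $t$. If the factorisation fails, which (6.1) excludes, announce $0$ for the rest of the block. Otherwise take oscillators in the vacuum state, with annihilation operators $\mathsf a_u$, and set

$$B_t=\sum_{u\le t}\big(\overline{Z_{tu}}\,\mathsf a_u+Z_{tu}\,\mathsf a_u^*\big).$$

Then $\langle B_t^2\rangle=2$ and $[B_s,B_t]=2i\operatorname{Im}\widehat G_{ts}$. At time $t$, make a Gaussian measurement with strength $n^{-1/2}$ of

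$$\sum_{i=1}^nO_i+\sqrt n\,B_t,$$

where the sum runs over $n$ registers not used in the tests. Announce the outcome divided by $n$, clipped to $[-1,1]$.

Condition on test results satisfying (6.1), and replace the earlier measurements by kicks $g_s$ as in Lemma 2.1. Given the kicks, the registers and the oscillator system are in a product state, and $B_t$ has been displaced by $-2\sum_{s<t}g_s\operatorname{Im}\widehat G_{ts}$. The unclipped estimate has conditional variance at most $(1+2+\frac14)/n$.

Define $F_t$ by (3.1) for this block. Its linear coefficient is $F_{t,1}=2\sum_{s<t}g_s\operatorname{Im}G_{ts}$. The conditional mean of the estimate is therefore

$$y_t'+\frac2{\sqrt n}\sum_{s<t}g_s\operatorname{Im}\big(G_{ts}-\widehat G_{ts}\big)+\sum_{j\ge2}F_{t,j}\,n^{-j/2}.$$

The second term has mean square at most $1/n$, by (6.1). The third has mean square $O(\tau^2/n^2)=O(1/N)$, by Lemma 3.1. The event on which (6.1) fails adds at most $16/N$ to the mean squared error. □

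## 7 Concluding remarks

The link between memory time and readout cost observed in [22] is unavoidable, in the worst case, for protocols that treat copies separately. Joint measurements on $m$ copies of a map and its conjugate divide the penalty by $m$, up to logarithmic factors, and no protocol does better. Once $m\gg\tau\log^2N$, the penalty disappears even from the leading constant. In that regime the common practice of modelling a reservoir by its undisturbed expectation values plus shot noise gives the correct mean squared error for an actual online protocol.

Three questions are left open. The first is whether the factor $\log^2(2N)$ in (1.4) can be reduced or removed. The second is the true threshold without conjugate channels, where Theorems 5.1 and 6.1 leave a gap between $\tau$ and roughly $\tau^3$. The third is whether comparable bounds hold in closed loop, where each estimate is fed back as the next input.
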